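\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dens}{\hat\varrho}

\title{Sharp Bounds Below $e\cdot\OPT$ for Online Machine-Minimizing Scheduling of Unit Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online machine minimization for unit jobs with integral arrival times and deadlines. Kao, Chen, Rutter, and Wagner gave a $5.2$-competitive algorithm. The best bound known is $\lceil em\rceil$ machines, where $m$ is the offline optimum, and its leading constant $e$ cannot be lowered. We give a deterministic algorithm that uses at most
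\[
em-\frac{em}{8(1+\ln m)^2}
\]
machines for every $m\ge1$. The constant $1/8$ is best possible, even for randomized algorithms and a universal deadline, and we also determine the iterated-logarithm terms that follow it. These bounds come from an exact characterization: a non-decreasing integer-valued bound $f(m)$ is achievable online if and only if some randomized strategy for online bidding pays at most $f(m)$ in expectation for every integer target $m$. When every job window has length at most $D$, we show that the optimal competitive factor is $e-(e\pi^2/2+o(1))/\ln^2D$ as $D\to\infty$.
\end{abstract}

\section{Introduction}

Machine minimization asks how many identical machines are needed to execute a set of jobs, each between its arrival time and its deadline. The offline problem has been studied from the viewpoint of approximation, notably by Chuzhoy et al.~\cite{CGKN}. In the online problem a job is unknown until it arrives, and every deadline must still be met.

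For arbitrary execution times, Saha~\cite{Saha} showed that no constant competitive factor is possible without preemption. With preemption, Chen et al.~\cite{CMS18} obtained the factor $O(\log m)$, where $m$ is the offline optimum, and Im et al.~\cite{IMPS} obtained $O(\log\log m)$. Constant factors for several special cases appear in~\cite{CMS14}.

For unit jobs in discrete time, Shi and Ye~\cite{SY} considered the case of a universal deadline. Kao et al.~\cite{KCRW} allowed arbitrary deadlines. They proved that their \emph{packing-via-density} algorithm is $5.2$-competitive and gave a lower bound of $2.09$. Devanur et al.~\cite{DMPY} then showed that $\lceil em\rceil$ machines suffice and that no deterministic algorithm has a factor below $e$. As they note, this also follows from the work of Bansal et al.~\cite{BKP} on speed scaling. The number of machines needed online was thus placed between $(e-o(1))m$ and $\lceil em\rceil$.

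The constant $e$ also arises in \emph{online bidding}, where a player submits bids until one of them reaches a hidden target, and pays their sum. The optimal factor is $4$ for deterministic strategies and $e$ for randomized ones; see Chrobak et al.~\cite{CKNY}. Angelopoulos and Simon~\cite{AS} noted that the standard randomized strategy has ratio $e-O(1/m)$ at target $m$. Degryse et al.~\cite{DSDA} and, independently, Lee et al.~\cite{LLLSY} studied the optimal use of a prediction of the target.

\paragraph{Our Focus and Contribution.}
We work in the model of~\cite{KCRW}: unit jobs with arbitrary integral arrival times and deadlines. The leading constant is settled there, so any further gain must be of lower order. We determine how large it can be. We provide:
\begin{itemize}
\item an exact characterization of the achievable guarantees. For a non-decreasing integer-valued $f$, one can schedule online on $f(m)$ machines if and only if some randomized bidding strategy has expected cost at most $f(m)$ for all integer targets $m$. The scheduler can always be deterministic (Theorem~\ref{thm:char});

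\item a deterministic algorithm that uses at most $em-em/(8(1+\ln m)^2)$ machines for every $m\ge1$ (Theorem~\ref{thm:main});

\item matching upper and lower bounds, as $m\to\infty$, for every finite truncation of
\[
em\left(1-\frac1{8(\ln m)^2}-\frac1{8(\ln m\,\ln\ln m)^2}-\frac1{8(\ln m\,\ln\ln m\,\ln\ln\ln m)^2}-\cdots\right).
\]
Each truncation is achievable for all large $m$, and it becomes unachievable when its last coefficient $1/8$ is increased (Theorems~\ref{thm:lb} and~\ref{thm:main});

\item the optimal competitive factor for windows of length at most $D$, which is
\[
e-\frac{e\pi^2}{2\ln^2D}+O\!\left(\frac{\ln\ln D}{\ln^3D}\right)\qquad(D\to\infty).
\]
The algorithm need not know $D$ (Theorems~\ref{thm:lbD} and~\ref{thm:window}).
\end{itemize}
All lower bounds hold for randomized algorithms and a universal deadline. We know of no earlier algorithm that saves an unbounded number of machines over $em$, and of no earlier statement of the equivalence with bidding.

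The equivalence has a geometric explanation. Up to a deadline $d$, the optimum of the jobs seen so far traces an increasing staircase. The largest workload compatible with this staircase is the least total area of a cover of the region below it by rectangles with lower right corner $(d,0)$. The heights of the rectangles form a sequence of bids, and so do their widths. The heights give our bounds in terms of $m$, and the widths give those in terms of $D$.

Several ingredients are taken from earlier work. Running earliest-deadline-first on a number of machines determined by the current optimum is the scheme of~\cite{KCRW,DMPY}. Shifting a bid sequence at random is folklore~\cite{CKNY}. The representation of arbitrary strategies by bidding functions, and the associated delay equation, appear in~\cite{DSDA}; Lemmas~\ref{lem:shift} and~\ref{lem:straight} are the versions we need. The thresholds $1/8$ and their iterated-logarithm refinements are known for linear delay equations in the critical case~\cite{Diblik} (see also~\cite{ES}), and go back to classical oscillation theory~\cite{Hille}. The bound in terms of $D$ resembles de Bruijn's finite form of Carleman's inequality~\cite{dB}. We include proofs of all the facts of this kind that we use.

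\section{Notations, Problem Model, and Preliminary Statements}

This section fixes the model, introduces bid sequences, and proves two analytic lemmas.

\subsection{Job Model}

A job is a pair $j=(a_j,d_j)$ of integers with $0\le a_j<d_j$. It must occupy one machine in one slot $t$ with $a_j\le t<d_j$. Its \emph{window} is $[a_j,d_j]$ and has length $d_j-a_j$. A job set $\J$ is finite and may contain identical jobs. It has \emph{universal deadline} $d$ if $d_j=d$ for all its jobs. We write $\J(t)$ for the set of jobs with $a_j\le t$, and $\J(\ell,d)$ for the number of jobs whose windows lie in $[\ell,d]$. The maximum density is
\[
\dens(\J)=\max_{0\le\ell<d}\frac{\J(\ell,d)}{d-\ell},
\]
where $\ell$ and $d$ are integers.

\subsection{Job Scheduling}

The number of machines used by a schedule is the largest number of jobs it executes in one slot. Its minimum over feasible schedules is $\OPT(\J)$. Given $\kappa_t$ machines in slot $t$, earliest-deadline-first (EDF) executes the $\kappa_t$ waiting jobs with the earliest deadlines, or all waiting jobs if there are fewer. The following criterion is standard; compare~\cite[Lemma~1]{KCRW}.

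\begin{lemma}\label{lem:edf}
If $\J(\ell,d)\le\sum_{\ell\le t<d}\kappa_t$ for all $0\le\ell<d$, then EDF is feasible.
\end{lemma}

\begin{proof}
Suppose that job $j$ misses its deadline $d$. Call slot $t$ full if it executes $\kappa_t$ jobs with deadline at most $d$. Let $\ell$ be smallest such that the slots $\ell,\dots,d-1$ are all full. Then $\ell\le a_j$. Either $\ell=0$ or slot $\ell-1$ is not full, so no job with deadline at most $d$ that arrived before $\ell$ is still waiting at time $\ell$. Hence $\J(\ell,d)$ counts $j$ and all jobs executed in these slots. It therefore exceeds $\sum_{\ell\le t<d}\kappa_t$, a contradiction.
\end{proof}

In particular, $\OPT(\J)=\lceil\dens(\J)\rceil$, as in~\cite[Lemma~2]{KCRW}.

\subsection{Online Job Scheduling}

An online algorithm $\Gamma$ knows only $\J(t)$ when it fills slot $t$. It may be randomized. In that case the job set is fixed in advance, and all deadlines must be met with probability one. Let $\Gamma(\J)$ be the expected number of machines it uses.

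\begin{definition}
A real-valued function $f$ on the positive integers is a \emph{guarantee} of $\Gamma$ on a class of job sets if $\Gamma(\J)\le f(m)$ for all $m\ge1$ and all $\J$ in the class with $\OPT(\J)\le m$. The algorithm is \emph{$c$-competitive} on the class if $cm+x$ is a guarantee for some constant $x$, which may depend on the class.
\end{definition}

For the classes considered here, one could equally require $\OPT(\J)=m$. Indeed, let $d$ be the largest deadline. Adding a job $(d-1,d)$ raises the optimum by at most one and cannot lower $\Gamma(\J)$.

\subsection{Other Notations and Bid Sequences}

A \emph{bid sequence} is an unbounded non-decreasing sequence $b=(b_1,b_2,\dots)$ of positive reals. We put $b_0=0$ and define its cost for an integer target $m\ge0$ by
\[
\cost_b(m)=\sum_{i\ge1:\ b_{i-1}<m}b_i .
\]
The sequence is \emph{integral} if it consists of distinct integers. A \emph{strategy} is a random bid sequence, and its expected cost is denoted by $C(m)=\E[\cost_b(m)]$.

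Let $B:[0,\infty)\to[1,\infty)$ be continuous, strictly increasing, and unbounded. The strategy \emph{induced} by $B$ bids $b_i=B(i-1+U)$, where $U$ is uniform on $[0,1)$.

\begin{lemma}\label{lem:shift}
For the strategy induced by $B$, a target $m=B(s)$, and any measurable $h\ge0$,
\[
\E\sum_{i:\ b_{i-1}<m}h(i-1+U)=\int_0^{s+1}h(\sigma)\,d\sigma .
\]
In particular, $C(m)=\int_0^{s+1}B(\sigma)\,d\sigma$.
\end{lemma}

\begin{proof}
The condition $b_{i-1}<m$ is equivalent to $i-1+U<s+1$, and $i-1+U$ is uniform on $[i-1,i)$.
\end{proof}

For large $s$, define
\[
L_0(s)=s,\qquad L_{i+1}=\ln L_i,\qquad P_i=L_0L_1\cdots L_i,\qquad q_k=\frac18\sum_{i=0}^k\frac1{P_i^2}.
\]
Thus $q_0(s)=1/(8s^2)$. For fixed $k$ and large $s$, both $q_k$ and $P_k^{-2}$ are positive, decreasing, and $O(s^{-2})$, and their derivatives are $O(s^{-3})$. Moreover, $s^{-3}\ln s=o(P_k^{-2})$.

\subsection{Technical Helper Lemmas}

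The first lemma is classical~\cite{Hille}. The second turns an inequality with a shifted argument into an ordinary differential inequality, and is needed only for the lower bounds.

\begin{lemma}\label{lem:osc}
Let $k\ge0$. For large $s$, the function $w=\sqrt{P_k}$ satisfies $w''+2q_kw=0$ and $0<w'/w=O(1/s)$. For $\delta>0$, no positive $C^2$ function $z$ satisfies $z''+(2q_k+\delta P_k^{-2})z\le0$ for all large $s$.
\end{lemma}

\begin{proof}
By induction, $L_i'/L_i=1/P_i$. Hence $v=w'/w$ equals $\frac12\sum_{i\le k}1/P_i$, and
\[
v'=-\frac12\sum_{j\le i\le k}\frac1{P_iP_j}=-v^2-2q_k .
\]
This proves the claims about $w$.

Suppose that $z$ exists. Regard $h=z/w$ as a function of $\theta=L_{k+1}(s)$, which tends to infinity with $s$. Since $d\theta/ds=w^{-2}$, we have
\[
\frac{dh}{d\theta}=z'w-zw',\qquad \frac{d^2h}{d\theta^2}=w^2(z''w-zw'')\le-\delta h .
\]
So $h$ is positive and concave on a half-line $[\theta_0,\infty)$, and therefore non-decreasing. Its second derivative is then at most $-\delta h(\theta_0)<0$ throughout, which contradicts its positivity.
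\end{proof}

\begin{lemma}\label{lem:smooth}
Let $B:[0,\infty)\to[1,\infty)$ be non-decreasing and $F(s)=\int_0^sB$. Let $a\ge0$, let $a\le S\le\infty$, and let $\varepsilon:[a,\infty)\to[0,1)$ be non-increasing. Suppose that
\begin{equation}\label{eq:advance}
F(s+1)\le e\,(1-\varepsilon(s))\,B(s)\qquad\text{for }a\le s<S.
\end{equation}
Then the following hold, with $1/\infty=0$.
\begin{itemize}
\item[(i)] $B(s)\le3F(a+1)\,(1+2(s-a))\,e^{s-a+1}$ for every finite $s\in[a,S]$.
\item[(ii)] There is a positive $C^2$ function $z$ such that
\[
z''(s)+2\varepsilon(s+1)\Bigl(1-\frac1{S-s}\Bigr)z(s)\le0\qquad\text{for every finite }s\in[a,S-1].
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a locally Lipschitz function $h$, consider the average $(Ah)(s)=2\int_0^1(1-\tau)h(s+\tau)\,d\tau$. Differentiation gives
\[
(Ah)'(s)=2\Bigl(\int_s^{s+1}h-h(s)\Bigr),\qquad (Ah)''(s)=2\bigl(h(s+1)-h(s)-h'(s)\bigr),
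\]
the latter almost everywhere. Put $u(s)=e^{-s}F(s)$, $y=Au$, and $z=Ay$. Then $y$ and $z$ are positive, $y'$ is locally Lipschitz, and $z$ is $C^2$.

Almost everywhere, $u+u'=e^{-s}B$. So \eqref{eq:advance} reads $u(s+1)\le(1-\varepsilon(s))(u(s)+u'(s))$, and
\begin{equation}\label{eq:y}
y''(s)\le-2\varepsilon(s)\bigl(u(s)+u'(s)\bigr)\le-2\varepsilon(s)\,u(s+1)
\end{equation}
for almost all $s\in[a,S)$. In particular, $y$ is concave on $[a,S]$.

(i) We have $y(a)\le e^{-a}F(a+1)$ and $y'(a)\le2e^{-a}F(a+1)$. By concavity,
\[
y(s)\le e^{-a}F(a+1)(1+2(s-a)).
\]
On the other hand, $F(s+\tau)\ge\tau B(s)$ gives $y(s)\ge e^{-s-1}B(s)/3$. The two bounds prove (i).

(ii) Averaging \eqref{eq:y} over $[s,s+1]$ yields $z''(s)\le-2\varepsilon(s+1)\,y(s+1)$. For finite $S'\in[s+1,S]$ and $0\le\tau<1$, concavity and $y(S')>0$ give
\[
y(s+1)\ge\frac{S'-s-1}{S'-s-\tau}\,y(s+\tau)\ge\Bigl(1-\frac1{S'-s}\Bigr)y(s+\tau).
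\]
Averaging over $\tau$ and letting $S'\to S$ shows that $y(s+1)\ge(1-\frac1{S-s})z(s)$. This proves (ii).
\end{proof}

\section{Problem Complexity}

Throughout this section the jobs have a universal deadline. In \S\ref{sec:extract} we extract a bidding strategy from an arbitrary online algorithm. In \S\ref{sec:lower} we bound the cost of any such strategy from below.

\subsection{Why Every Online Algorithm Yields a Bidding Strategy}\label{sec:extract}

Our adversary prescribes how the optimum may grow, and at each moment releases as many jobs as this allows.

\begin{lemma}\label{lem:adv}
Let $\Gamma$ have guarantee $f$ on the job sets with universal deadline $d$. For any integers $1\le m_0\le\dots\le m_{d-1}$, there are integers $0=t_0<t_1<\dots<t_p=d$ with
\begin{equation}\label{eq:cover}
\sum_{i=1}^p(d-t_{i-1})\,m_{t_i-1}\le\sum_{t=0}^{d-1}f(m_t).
\end{equation}
\end{lemma}

\begin{proof}
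Define $W_0=0$ and, for $0\le t<d$,
\[
W_{t+1}=\min_{0\le\ell\le t}\bigl(W_\ell+(d-\ell)m_t\bigr).
\]
The term with $\ell=t$ is at least $W_t$. A term with $\ell<t$ is at least $W_\ell+(d-\ell)m_{t-1}\ge W_t$. Hence $W_{t+1}\ge W_t$. Let $\J$ consist of $W_{t+1}-W_t$ jobs $(t,d)$ for each $t$.

For $\ell\le t$, exactly $W_{t+1}-W_\ell\le(d-\ell)m_t$ jobs of $\J(t)$ arrive at time $\ell$ or later. Thus $\OPT(\J(t))\le m_t$. Up to slot $t$ the algorithm cannot distinguish $\J$ from $\J(t)$, so in that slot it executes at most $f(m_t)$ jobs in expectation. It executes all $W_d$ jobs, and therefore $W_d\le\sum_tf(m_t)$. Following the minimizers backwards from $W_d$ expresses $W_d$ as the left-hand side of \eqref{eq:cover}.
\end{proof}

We now read \eqref{eq:cover} once by heights and once by widths.

\begin{lemma}\label{lem:extract}
Let $\Gamma$ be an online algorithm, possibly randomized.
\begin{itemize}
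\item[(a)] If $\Gamma$ has guarantee $f$ on all job sets with a universal deadline, then some integral strategy has $C(m)\le f(m)$ for all $m\ge1$.
\item[(b)] If $\Gamma$ is $c$-competitive on the job sets with universal deadline $N$, then some integral strategy has $C(m)\le cm$ for $1\le m\le N$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (a), fix any $N\ge1$ and let $g=f$. In case (b), let $g(k)=ck$. Let $\mathcal B_N$ be the finite set of integral bid sequences that contain all of $N,N+1,\dots$. We claim that, for all positive integers $\mu_1,\dots,\mu_N$,
\begin{equation}\label{eq:game}
\min_{b\in\mathcal B_N}\sum_{k=1}^N\mu_k\cost_b(k)\le\sum_{k=1}^N\mu_k\,g(k).
\end{equation}
\begin{itemize}
\item In case (a), apply Lemma~\ref{lem:adv} to the non-decreasing sequence $(m_t)$ that lists each $k\le N$ exactly $\mu_k$ times. Let $b\in\mathcal B_N$ begin with the distinct values among $m_{t_1-1}\le\dots\le m_{t_p-1}=N$. For $t_{i-1}\le t<t_i$ we have $m_t\le m_{t_i-1}$, so $\cost_b(m_t)\le\sum_{r=1}^{i}m_{t_r-1}$. Summing over $t$ bounds $\sum_k\mu_k\cost_b(k)$ by the left-hand side of \eqref{eq:cover}. The right-hand side of \eqref{eq:cover} is $\sum_k\mu_kf(k)$.

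\item In case (b), apply Lemma~\ref{lem:adv} with $d=N$ and $m_t=\sum_{k\ge N-t}\mu_k$. Let $b\in\mathcal B_N$ begin with $N-t_{p-1}<\dots<N-t_0$. The bid $N-t_{i-1}$ is paid exactly for the targets $k>N-t_i$, whose total weight is $m_{t_i-1}$. So $\sum_k\mu_k\cost_b(k)$ equals the left-hand side of \eqref{eq:cover}. The right-hand side is $c\sum_kk\mu_k+xN$, where $x$ is the additive constant of $\Gamma$. This gives \eqref{eq:game} up to the term $xN$, which disappears when we scale $\mu$ by a factor tending to infinity.
\end{itemize}
By homogeneity and continuity, \eqref{eq:game} holds for every probability vector $\mu$. The minimax theorem, applied to the matrix $(\cost_b(k)-g(k))_{b,k}$, gives a distribution on $\mathcal B_N$ with $C(k)\le g(k)$ for all $k\le N$. This proves (b).

For (a), view these distributions as measures on the compact space $\{0,1\}^{\mathbb N}$ of sets of bids, and take a weak limit along a subsequence $N\to\infty$. Give cost $\infty$ at target $m$ to a set with no element that is at least $m$. For each $K$, the function $\min\{\cost_b(m),K\}$ depends on finitely many coordinates, so its expectation in the limit is at most $f(m)$. Letting $K\to\infty$ gives $C(m)\le f(m)$ for all $m$. As these values are finite, the limiting set of bids is almost surely unbounded.
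\end{proof}

\subsection{Lower Bounds on the Number of Machines}\label{sec:lower}

Given an integral strategy, let $\nu_j$ be the probability that $j$ occurs among its bids. Put $n_0=0$ and $n_j=\nu_1+\dots+\nu_j$, and note that $n_j\to\infty$. Define
\[
B(s)=j\quad\text{for }n_{j-1}\le s<n_j,\qquad F(s)=\int_0^sB .
\]
The function $B$ is non-decreasing and tends to infinity.

\begin{lemma}\label{lem:straight}
We have $F(n_j+1)\le C(j+1)$ for all $j\ge0$. Consequently, $F(s+1)\le C(B(s)+1)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
For $i>j$, let $p_i$ be the probability that $i$ is the first bid larger than $j$. Then
\[
C(j+1)=\sum_{i\le j}i\nu_i+\sum_{i>j}ip_i=F(n_j)+\sum_{i>j}ip_i .
\]
Here $0\le p_i\le\nu_i$ and $\sum_{i>j}p_i=1$. Under these constraints the last sum is smallest when the lowest indices are filled first, and it then equals $\int_{n_j}^{n_j+1}B$. This proves the first claim. The second follows because $B(s)=j$ implies $s<n_j$.
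\end{proof}

\begin{theorem}\label{thm:lb}
Let $k\ge0$ and $\delta>0$. No online algorithm, even a randomized one restricted to job sets with a universal deadline, has a guarantee $f$ with
\[
f(m)\le em\Bigl(1-q_k(\ln m)-\frac{\delta}{P_k(\ln m)^2}\Bigr)\qquad\text{for all large }m.
\]
\end{theorem}

\begin{proof}
Suppose otherwise. Take the strategy of Lemma~\ref{lem:extract}(a), with $B$ and $F$ as above. Write $r_\eta=q_k+\eta P_k^{-2}$. Since $1/j=o(P_k(\ln j)^{-2})$, all large $j$ satisfy
\[
C(j+1)\le ej\bigl(1-r_\delta(\ln j)+O(1/j)\bigr)\le ej\bigl(1-r_{\delta/2}(\ln j)\bigr).
\]
By Lemma~\ref{lem:straight}, for all large $s$,
\begin{equation}\label{eq:lb}
F(s+1)\le e\bigl(1-r_{\delta/2}(\ln B(s))\bigr)B(s).
\end{equation}

We apply Lemma~\ref{lem:smooth} twice, each time with $S=\infty$ and a sufficiently large $a$. First, \eqref{eq:lb} implies \eqref{eq:advance} with $\varepsilon=0$. Part (i) then gives $\ln B(s)\le s+2\ln s$ for large $s$.

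Since $r_{\delta/2}$ is eventually decreasing, \eqref{eq:lb} now implies \eqref{eq:advance} with $\varepsilon(s)=r_{\delta/2}(s+2\ln s)$. For large $s$,
\[
\varepsilon(s+1)\ge r_{\delta/2}(s)-O(s^{-3}\ln s)\ge r_{\delta/4}(s).
\]
Part (ii) therefore gives a positive $z$ with $z''+(2q_k+\frac\delta2P_k^{-2})z\le0$ for all large $s$. This contradicts Lemma~\ref{lem:osc}.
\end{proof}

\begin{theorem}\label{thm:lbD}
If an online algorithm, possibly randomized, is $c$-competitive on the job sets with universal deadline $N$, then
\[
c\ge e-\frac{e\pi^2}{2\ln^2N}-O\!\left(\frac{\ln\ln N}{\ln^3N}\right)\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
Let $H=\ln N$ and $h=\lceil H^3\rceil$, with $N$ so large that $h<N$. Define the constant $\varepsilon$ by $c(1+1/h)=e(1-\varepsilon)$. It suffices to show that $\varepsilon\le\pi^2/(2H^2)+O(H^{-3}\ln H)$. We may thus assume $\varepsilon>0$, and in particular $c<e$.

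Take the strategy of Lemma~\ref{lem:extract}(b), and put $a=n_{h-1}$ and $S=n_{N-1}$. For $a\le s<S$ we have $h\le B(s)\le N-1$. Lemma~\ref{lem:straight} gives
\[
F(s+1)\le c\,(B(s)+1)\le e(1-\varepsilon)B(s),
\]
so Lemma~\ref{lem:smooth} applies. We also have $F(a+1)\le C(h)\le eh$ and $B(S)\ge N$. By part (i),
\[
N\le3eh\,(1+2(S-a))\,e^{S-a+1}.
\]
Hence $\Lambda=S-a-1$ is at least $H-O(\ln H)$.

Part (ii) gives a positive $z$ with $z''+pz\le0$ on $[a,a+\Lambda]$, where $p(s)=2\varepsilon(1-\frac1{S-s})$. Let $\varphi(s)=\sin(\pi(s-a)/\Lambda)$. Integration by parts over this interval gives
\[
\int p\varphi^2\le-\int\frac{z''}{z}\varphi^2=\int\Bigl(2\varphi'\,\frac{\varphi z'}{z}-\Bigl(\frac{\varphi z'}z\Bigr)^2\Bigr)\le\int(\varphi')^2=\frac{\pi^2}{2\Lambda}.
\]
Since $0\le\varphi(s)\le\pi(S-s)/\Lambda$, we have $\int\varphi^2/(S-s)\le\frac\pi\Lambda\int\varphi=2$. Thus $\int p\varphi^2\ge2\varepsilon(\Lambda/2-2)$, and
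\[
\varepsilon\le\frac{\pi^2}{2\Lambda(\Lambda-4)}\le\frac{\pi^2}{2H^2}+O\!\left(\frac{\ln H}{H^3}\right).\qedhere
\]
\end{proof}

\section{Packing-via-Density with Fewer than $e\cdot\OPT$ Machines}

The algorithms of~\cite{KCRW,DMPY} multiply the current density, or the current optimum, by a constant. In \S\ref{sec:opt} we replace this multiple by the expected cost of a bidding strategy. In \S\ref{sec:win} we let the multiplier depend on the window lengths.

\subsection{Arbitrary Windows}\label{sec:opt}

\paragraph{The \emph{packing-via-density$[f]$} algorithm.}
Let $f$ be non-decreasing and integer-valued, with $f(0)=0$. In slot $t$, compute $m_t=\OPT(\J(t))=\lceil\dens(\J(t))\rceil$ and run EDF on $f(m_t)$ machines.

\medskip
The algorithm is deterministic. Since $m_t\le\OPT(\J)$, it has guarantee $f$ provided that it is feasible.

\paragraph{Feasibility of \emph{packing-via-density$[f]$}.}
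Random bids enter only in the analysis.

\begin{lemma}\label{lem:feas}
If some strategy has $C(m)\le f(m)$ for all $m\ge1$, then packing-via-density$[f]$ is feasible on every job set.
\end{lemma}

\begin{proof}
Fix $0\le\ell<d$ and a bid sequence $b$. Let $T_i$ be the set of slots $t\in[\ell,d)$ with $b_{i-1}<m_t\le b_i$. Since $m_t$ is non-decreasing, $T_i$ consists of consecutive slots. We have $m_t\ge1$ whenever a job arrives at time $t$, so every job counted in $\J(\ell,d)$ arrives in some $T_i$.

Suppose that $T_i=\{t',\dots,t''\}$ is non-empty. The jobs that arrive in $T_i$ and have deadline at most $d$ belong to $\J(t'')$, and their windows lie in $[t',d]$. Their number is therefore at most
\[
m_{t''}\,(d-t')\le b_i\cdot\bigl|\{t\in[\ell,d):m_t>b_{i-1}\}\bigr| .
\]
Summing over $i$ gives $\J(\ell,d)\le\sum_{\ell\le t<d}\cost_b(m_t)$. Taking expectations over $b$, we obtain $\J(\ell,d)\le\sum_{\ell\le t<d}f(m_t)$, and Lemma~\ref{lem:edf} applies.
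\end{proof}

\begin{theorem}\label{thm:char}
For a non-decreasing integer-valued $f$ with $f(0)=0$, the following are equivalent.
\begin{itemize}
\item[(1)] Packing-via-density$[f]$ is feasible on all job sets.
\item[(2)] Some deterministic online algorithm has guarantee $f$ on all job sets.
\item[(3)] Some randomized online algorithm has guarantee $f$ on all job sets with a universal deadline.
\item[(4)] Some bidding strategy has $C(m)\le f(m)$ for all $m\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (1)$\Rightarrow$(2)$\Rightarrow$(3) are immediate. Lemma~\ref{lem:extract}(a) gives (3)$\Rightarrow$(4), and Lemma~\ref{lem:feas} gives (4)$\Rightarrow$(1).
\end{proof}

In particular, if a randomized algorithm has a non-decreasing real-valued guarantee $f$, then a deterministic one has guarantee $\lceil f\rceil$. Randomization thus saves less than one machine.

\paragraph{Choosing the bids.}
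The bids $1,2,4,\dots$ already give the factor $4$, and the strategy induced by $B(s)=e^s$ recovers the factor $e$. To go below $em$, we multiply the exponential by the solutions $w$ from Lemma~\ref{lem:osc}. Let
\[
\phi(m)=em\Bigl(1-\frac1{8(1+\ln m)^2}\Bigr),
\]
which is increasing for $m\ge1$.

\begin{lemma}\label{lem:explicit}
Some strategy has $C(m)\le\lfloor\phi(m)\rfloor$ for all $m\ge1$.
\end{lemma}

\begin{proof}
Let
\[
G(s)=\tfrac12e^s\sqrt{2s+1},\qquad B(s)=G'(s)=\frac{e^s(s+1)}{\sqrt{2s+1}} .
\]
Then $B(0)=1$. Since $(s+1)(2s+1)\ge5s$, we have
\begin{equation}\label{eq:logder}
1\le\frac{B'(s)}{B(s)}=1+\frac{s}{(s+1)(2s+1)}\le\frac65 .
\end{equation}
Write $m=B(s)$. By \eqref{eq:logder}, $s\le\ln m$ and $B(s+1)\ge em$. By Lemma~\ref{lem:shift}, the strategy induced by $B$ has expected cost
\[
G(s+1)-G(0)=em\sqrt{1-\frac1{4(s+1)^2}}-\frac12\le\phi(m)-\frac12 .
\]
For $m=1$ the right-hand side is $7e/8-1/2<2=\lfloor\phi(1)\rfloor$.

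Now round every bid down. The targets are integers, so this does not change which bids are paid. For $m\ge2$ we have $B(s+1)\ge2e>5$. By Lemma~\ref{lem:shift}, the substitution $x=B(\sigma)$, and \eqref{eq:logder}, the expected saving is
\[
\int_0^{s+1}\bigl(B(\sigma)-\lfloor B(\sigma)\rfloor\bigr)\,d\sigma
\ge\frac56\int_1^5\frac{x-\lfloor x\rfloor}{x}\,dx
\ge\frac5{12}\Bigl(\frac12+\frac13+\frac14+\frac15\Bigr)>\frac12 .
\]
Hence the rounded strategy has $C(m)\le\phi(m)-1<\lfloor\phi(m)\rfloor$ for $m\ge2$.
\end{proof}

\begin{lemma}\label{lem:allorders}
For every $k\ge0$, some strategy has $C(m)\le em(1-q_k(\ln m))-1$ for all large $m$.
\end{lemma}

\begin{proof}
Let $w=\sqrt{P_{k+1}}$, $q=q_{k+1}$, and $G(s)=e^sw(s)$. Choose $a\ge0$ so large that on $[a,\infty)$ we have $w\ge1$, $w'>0$, and $q$ is decreasing and less than $1/2$. By Lemma~\ref{lem:osc}, on this half-line
\[
G'=e^s(w+w')\ge e^s,\qquad G''=e^s\bigl((1-2q)w+2w'\bigr)>0 .
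\]
Use the strategy induced by $B(\sigma)=G'(a+\sigma)$. A large target can be written as $m=G'(s)$, where $s\le\ln m$ and $s\to\infty$ as $m\to\infty$. Lemma~\ref{lem:shift} gives $C(m)\le G(s+1)$. Taylor's formula and $w''=-2qw$ give
\[
w(s+1)\le w(s)+w'(s)-q(s+1)\,w(s).
\]
Since $w'/w=O(1/s)$, for large $m$ we obtain
\[
\frac{C(m)}{em}\le\frac{w(s+1)}{w(s)+w'(s)}\le1-q(s)+O(s^{-3})\le1-q_k(s)-\frac1{16P_{k+1}(s)^2}.
\]
The last expression can only increase when $s$ is replaced by $\ln m$. The claim follows because $m/P_{k+1}(\ln m)^2\to\infty$.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm:main}
Consider unit jobs with integral arrival times and deadlines, and let $m$ be the offline optimum.
\begin{itemize}
\item[(a)] A deterministic online algorithm meets all deadlines and, for every $m\ge1$, uses at most
\[
\left\lfloor em-\frac{em}{8(1+\ln m)^2}\right\rfloor
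\]
machines. No online algorithm achieves this with $1/8$ replaced by a larger constant, even up to an additive constant.
\item[(b)] For every $k\ge0$, a deterministic online algorithm meets all deadlines and, for all large $m$, uses at most
\[
em\Bigl(1-\frac18\sum_{i=0}^k\frac1{P_i(\ln m)^2}\Bigr)
\]
machines. No online algorithm achieves this when the coefficient $1/8$ of the term $i=k$ is increased.
\end{itemize}
Both impossibility statements hold for randomized algorithms and a universal deadline.
\end{theorem}

\begin{proof}
Run packing-via-density$[f]$. For (a), take $f=\lfloor\phi\rfloor$. For (b), take $f=\lceil C\rceil$, where $C$ is the expected cost in Lemma~\ref{lem:allorders}, which is finite and non-decreasing. Feasibility and the bounds follow from Lemmas~\ref{lem:feas}, \ref{lem:explicit}, and~\ref{lem:allorders}. The impossibility statements follow from Theorem~\ref{thm:lb}, with $k=0$ for (a).
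\end{proof}

\subsection{Windows of Bounded Length}\label{sec:win}

For $D\ge1$, define
\[
\gamma(D)=e^{\omega\cot\omega}\,\frac{\sin\omega}{\omega},\qquad\text{where }\omega=\frac{\pi}{\ln D+6}.
\]
Both factors decrease in $\omega\in(0,\pi/6]$. Hence $\gamma$ is increasing, and $2<\gamma(1)\le\gamma(D)<e$. Moreover, $\ln\gamma=1-\omega^2/2+O(\omega^4)$, so
\begin{equation}\label{eq:gamma}
\gamma(D)=e-\frac{e\pi^2}{2\ln^2D}+O\!\left(\frac1{\ln^3D}\right).
\end{equation}

\paragraph{The \emph{window-adaptive} algorithm.}
Let $D_t$ be the largest window length in $\J(t)$, with $D_t=1$ if $\J(t)$ is empty. In slot $t$, run EDF on $\lceil\gamma(D_t)\,\dens(\J(t))\rceil$ machines.

\paragraph{Feasibility of the \emph{window-adaptive} algorithm.}
We now place the bids on the time axis. Fix $0\le\ell<d$. For a bid sequence $b$, let \emph{group $i$} consist of the jobs counted in $\J(\ell,d)$ that satisfy $b_{i-1}<d-a_j\le b_i$. A number $v_i\ge0$ is a \emph{span} of group $i$ if the windows of the group all lie in one interval of length $v_i$. The number $b_i$ is always a span.

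\begin{lemma}\label{lem:time}
Suppose that a strategy $b$, spans $v_i$ of its groups, and constants $c_1,\dots,c_{d-\ell}$ satisfy
\[
\E\sum_{i:\ b_{i-1}<k}v_i\le c_1+\dots+c_k\qquad\text{for }1\le k\le d-\ell .
\]
Then $\J(\ell,d)\le\sum_{x=1}^{d-\ell}c_x\,\dens(\J(d-x))$.
\end{lemma}

\begin{proof}
The density $\dens(\J(d-x))$ is non-increasing in $x$, so we can write it as $\sum_{k=x}^{d-\ell}\mu_k$ with all $\mu_k\ge0$. A non-empty group $i$ is contained in $\J(d-x)$ for $x=\lfloor b_{i-1}\rfloor+1\le d-\ell$. It therefore has at most $v_i\sum_{k>b_{i-1}}\mu_k$ jobs. Summing over $i$ and taking expectations gives
\[
\J(\ell,d)\le\sum_{k=1}^{d-\ell}\mu_k\,(c_1+\dots+c_k)=\sum_{x=1}^{d-\ell}c_x\,\dens(\J(d-x)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:winfeas}
The window-adaptive algorithm is feasible on every job set.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:edf}, it suffices to fix $\ell<d$ and verify the hypothesis of Lemma~\ref{lem:time} for $c_x=\gamma(D_{d-x})$.

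Let $X$ be the largest $x\in\{1,\dots,d-\ell\}$ with $x\le2D_{d-x}$; note that $x=1$ qualifies. Put $D=D_{d-X}$ and $\gamma=\gamma(D)$. Then $c_x\ge\gamma$ for $x\le X$, and $c_x\ge2$ for all $x$. If $X<d-\ell$, the maximality of $X$ gives $2D_{d-X-1}\le X$. So every job counted in $\J(\ell,d)$ with $d-a_j>X$ has window length at most $X/2$.

Let $\Lambda=\ln D+6$, $\omega=\pi/\Lambda$, and $\alpha=\omega\cot\omega$. Define
\[
G(s)=\frac{e^{\alpha s}\sin(\omega s)}{\omega},\qquad B(s)=G'(s)=\frac{e^{\alpha s}\sin(\omega(s+1))}{\sin\omega}.
\]
Then $B(0)=1$ and $G(s+1)=\gamma B(s)$. It follows that
\[
\int_0^1B=\gamma,\qquad B(s+1)=\gamma B'(s),\qquad B(s+2)=\gamma^2B''(s).
\]
Since $B$ is positive on $[0,\Lambda-1)$, it is strictly increasing and convex on $[0,\Lambda-3]$. Using $\sin3\omega\ge\sin\omega$ and $\alpha\ge\cos\omega\ge1-\omega^2/2$, we get
\[
B(\Lambda-4)\ge e^{\alpha(\Lambda-4)}\ge e^{\Lambda-4-\pi^2/(2\Lambda)}\ge e^{\Lambda-5}=eD\ge X .
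\]
Hence $B(s_1)=X$ for some $s_1\in[0,\Lambda-4]$. At this point,
\begin{equation}\label{eq:slope}
\frac{B'(s_1)}{X}=\alpha+\omega\cot(\omega(s_1+1))\ge\alpha-\omega\cot3\omega\ge\cos\frac\pi6-\frac13>\frac12 .
\end{equation}

Let $\tilde B$ agree with $B$ on $[0,s_1]$ and follow the tangent at $s_1$ afterwards. By convexity, $\tilde B\le B$ on $[0,s_1+1]$. Use the strategy induced by $\tilde B$, and take $v_1=b_1$. For $i\ge2$, write $b_{i-1}=\tilde B(\sigma)$ and distinguish two cases.
\begin{itemize}
\item If $\sigma\le s_1$, take $v_i=b_i=\tilde B(\sigma+1)$. Then $v_i\le B(\sigma+1)=\gamma\tilde B'(\sigma)$.
\item If $\sigma>s_1$, then $b_{i-1}>X$. The jobs of group $i$ arrive in $[d-b_i,d-b_{i-1})$ and have window lengths at most $X/2$. So $v_i=b_i-b_{i-1}+X/2=B'(s_1)+X/2$ is a span. By \eqref{eq:slope}, $v_i\le2\tilde B'(\sigma)$.
\end{itemize}
For a target $k=\tilde B(s)$, Lemma~\ref{lem:shift} now gives
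\begin{align*}
\E\sum_{i:\ b_{i-1}<k}v_i
&\le\int_0^1B+\gamma\int_0^{\min\{s,s_1\}}\tilde B'+2\int_{\min\{s,s_1\}}^{s}\tilde B'\\
&=\gamma\min\{k,X\}+2\max\{k-X,0\}\le c_1+\dots+c_k .\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:window}
Consider unit jobs with integral arrival times and deadlines.
\begin{itemize}
\item[(a)] If all windows have length at most $D$, the window-adaptive algorithm uses at most $\lceil\gamma(D)\cdot\OPT\rceil$ machines. The optimal competitive factor on this class, deterministic or randomized, is
\[
e-\frac{e\pi^2}{2\ln^2D}+O\!\left(\frac{\ln\ln D}{\ln^3D}\right)\qquad(D\to\infty).
\]
\item[(b)] If all deadlines are at most a given $N$, the optimal competitive factor, deterministic or randomized, is exactly
\[
\beta_N=\min_{\text{strategies}}\ \max_{1\le m\le N}\frac{C(m)}m .
\]
\end{itemize}
\end{theorem}

\begin{proof}
The upper bound in (a) follows from Lemma~\ref{lem:winfeas}, the monotonicity of $\gamma$, and \eqref{eq:gamma}. Jobs with universal deadline $D$ have window lengths at most $D$, so Theorem~\ref{thm:lbD} gives the lower bound.

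In (b), we may round the bids down, cap them at $N$, and delete zeros and repetitions without raising the cost of any target $m\le N$. The minimum is therefore attained by a distribution on the finite set $\mathcal B_N$. Lemma~\ref{lem:extract}(b) gives the lower bound. For the upper bound, run EDF on $\lceil\beta_N\,\dens(\J(t))\rceil$ machines. The condition of Lemma~\ref{lem:edf} needs to be checked only for $d\le N$. There it follows from Lemma~\ref{lem:time}, applied to an optimal strategy with $v_i=b_i$ and $c_x=\beta_N$.
\end{proof}

\section{Conclusion}

For unit jobs in discrete time, the non-decreasing integer-valued guarantees of online machine minimization are exactly those of randomized online bidding. Through this equivalence we obtained an algorithm that saves $(e/8+o(1))\,m/\ln^2m$ machines over $em$, and showed that the constant $e/8$ and the subsequent iterated-logarithm terms are optimal. Reading the equivalence along the time axis gives the exact factor for a finite horizon and the sharp second-order term for bounded windows. We have not determined the exact factor for each fixed window length $D$.

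\end{document}
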